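\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Tuner that Accelerates Parameters\\ Is a Gradient Tuner with Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability properties and the covariance bound of Pait and Atkinson's accelerating tuner. Under their conditions on the gains, a change of variables turns it into a gradient tuner with leakage, and each result follows from one differentiation. The covariance bound, which concerns white noise and deterministic regressors, no longer requires scalar gains. For scalar gains we also find the best regressor-independent constant.

\medskip\noindent
\textbf{Key Words:} Adaptive Control; Parameter Estimation; Leakage; Covariance Bounds.
\end{abstract}

\section{Parameter Tuning}

A tuner receives a regressor $x:[0,\bar t)\to\mathbb{R}^n$, with $\bar t\le\infty$, and a measurement $y=x^\top p+w$ corrupted by an error $w$. From these it produces an estimate $\hat p$ of the constant vector $p$. In terms of $q=\hat p-p$, the gradient tuner with gain $M=M^\top>0$ is
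\begin{equation}\label{eq:gradient}
\dot q=-Mxx^\top q+Mxw .
\end{equation}
Its analysis needs no matrix other than the gain: $M^{-1}$ supplies a Lyapunov function, and a multiple of $M$ bounds the covariance caused by white noise.

The accelerating tuner of Pait \cite{pait} and Pait and Atkinson \cite{pa} is
\begin{equation}\label{eq:tuner}
\ddot q=-M_1\Bigl(x(x^\top q-w)+2(M_2+xx^\top M_1M_3)\dot q\Bigr),
\end{equation}
where the gains $M_i$ are constant, symmetric and positive-definite, and satisfy
\begin{equation}\label{eq:gains}
M_2^{-1}<4M_1M_3M_1,\qquad M_2M_1M_3+M_3M_1M_2>\tfrac12M_1^{-1}.
\end{equation}
These conditions are in force throughout. The regressor need only be locally square-integrable, and differential relations are understood almost everywhere. Define matrices $\phi_{11},\phi_{12}$, functions of $t$, by writing the solution of \eqref{eq:tuner} for $w=0$ as
\[
q(t)=\phi_{11}\,q(0)+\phi_{12}\,\dot q(0).
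\]
The exact results of \cite{pa} on this tuner can be collected as follows.

\paragraph{Theorem (Pait and Atkinson):}
\emph{{\upshape(a)} If $w=0$, then on $[0,\bar t)$}
\[
q,\dot q\in\mathcal{L}^\infty,\qquad \dot q\in\mathcal{L}^2,\qquad x^\top(q+2M_1M_3\dot q)\in\mathcal{L}^2 .
\]
\emph{{\upshape(b)} Let $w$ be zero-mean white noise with covariance $\sigma_w^2\delta(t-\tau)$, and let $x$, $q(0)$, $\dot q(0)$ be deterministic. Then the mean of $q(t)$ is the noise-free solution. If the gains are scalar, $M_i=m_iI$, and $\Delta=4m_1^2m_2m_3-1$, then the covariance $\Sigma(t)$ of $q(t)$ about its mean satisfies}
\begin{equation}\label{eq:old}
\Sigma(t)\le\frac{\sigma_w^2}{\Delta}\left(m_1^2m_3I-
\begin{bmatrix}\phi_{11}&\phi_{12}\end{bmatrix}
\begin{bmatrix}m_1^2m_3I&-\frac{m_1}{2}I\\[2pt]-\frac{m_1}{2}I&m_1^2m_2I\end{bmatrix}
\begin{bmatrix}\phi_{11}^\top\\[2pt]\phi_{12}^\top\end{bmatrix}\right).
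\end{equation}

Part (b) combines formulas (6) and (9) of \cite{pa}, where $\dot q(0)=0$.

In \S\ref{sec:form} we put \eqref{eq:tuner} in the form \eqref{eq:gradient}, plus a dissipative term, and read off (a). In \S\ref{sec:cov} we read off a covariance bound for matrix gains, of which \eqref{eq:old} is the scalar case. That completes the proof. A supplement on the best constant occupies \S\ref{sec:best}, and earlier work is discussed in \S\ref{sec:remarks}.

\section{The Algorithm in Gradient Form}\label{sec:form}

Put
\[
T=2M_1M_3,\qquad J=(2M_1M_3M_1)^{-1},\qquad K=2M_2-J,\qquad z=q+T\dot q .
\]
Then $JT=M_1^{-1}$ and $KT=4M_2M_1M_3-M_1^{-1}$. Conditions \eqref{eq:gains} therefore say that $K$ and the symmetric part of $KT$ are positive-definite.

Multiplied by $M_1^{-1}$, equation \eqref{eq:tuner} reads $M_1^{-1}\ddot q+2M_2\dot q=x(w-x^\top z)$. Its left side is $J\dot z+K\dot q$. With $C=KT^{-1}$ the tuner is thus the pair
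\begin{equation}\label{eq:pair}
K\dot q=C(z-q),\qquad J\dot z=C(q-z)+x(w-x^\top z).
\end{equation}
Stack the two equations by setting
\[
\xi=\begin{bmatrix}q\\z\end{bmatrix},\quad
\bar x=\begin{bmatrix}0\\x\end{bmatrix},\quad
M=\begin{bmatrix}K^{-1}&0\\0&J^{-1}\end{bmatrix}>0,\quad
L=\begin{bmatrix}C&-C\\-C&C\end{bmatrix}.
\]
The result is
\begin{equation}\label{eq:leaky}
\boxed{\dot\xi=-M(L+\bar x\bar x^\top)\xi+M\bar xw .}
\end{equation}
This is the gradient tuner \eqref{eq:gradient} in dimension $2n$, with a leakage $L$ between $z$ and $q$. The leakage is dissipative: since $z-q=T\dot q$, there is a constant $c>0$ such that, at every state $\xi$,
\begin{equation}\label{eq:diss}
\xi^\top L\xi=(z-q)^\top C(z-q)=(T\dot q)^\top K\dot q\ge c|\dot q|^2 .
\end{equation}

\paragraph{Stability:}
Let $w=0$, and take the usual function for a gradient tuner, $V=\frac12\xi^\top M^{-1}\xi$. By \eqref{eq:leaky}, $\dot V=-\xi^\top L\xi-(x^\top z)^2$, so
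\[
V(t)+c\int_0^t|\dot q|^2+\int_0^t(x^\top z)^2\le V(0).
\]
Hence $q$, $z$ and $\dot q=T^{-1}(z-q)$ are bounded, while $\dot q$ and $x^\top z$ are square-integrable. This proves (a).

\section{Covariance Analysis}\label{sec:cov}

Let $w$, $x$ and the initial state be as in (b), but allow any gains satisfying \eqref{eq:gains}. If $\Psi=\Psi(t,\tau)$ is the transition matrix of \eqref{eq:leaky}, then
\[
\xi(t)=\Psi(t,0)\xi(0)+\int_0^t\Psi M\bar x\,w\,d\tau .
\]
The first term is the noise-free solution. The second has mean zero and covariance
\begin{equation}\label{eq:cov}
\operatorname{Cov}\xi(t)=\sigma_w^2\int_0^t\Psi M\bar x\bar x^\top M\Psi^\top d\tau .
\end{equation}
Now $\partial\Psi/\partial\tau=\Psi M(L+\bar x\bar x^\top)$, and $L+L^\top\ge0$ by \eqref{eq:diss}. Therefore
\begin{equation}\label{eq:key}
\frac{\partial}{\partial\tau}\bigl(\Psi M\Psi^\top\bigr)
=\Psi M\bigl(L+L^\top+2\bar x\bar x^\top\bigr)M\Psi^\top
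\ge2\,\Psi M\bar x\bar x^\top M\Psi^\top ,
\end{equation}
and integration over $[0,t]$ gives
\[
\operatorname{Cov}\xi(t)\le\frac{\sigma_w^2}{2}\Bigl(M-\Psi(t,0)M\Psi^\top(t,0)\Bigr).
\]
Let $[\psi_1\ \ \psi_2]$ be the first block row of $\Psi(t,0)$. The upper left block of the last inequality is the bound for matrix gains:
\begin{equation}\label{eq:new}
\Sigma(t)\le\frac{\sigma_w^2}{2}\Bigl(K^{-1}-\psi_1K^{-1}\psi_1^\top-\psi_2J^{-1}\psi_2^\top\Bigr).
\end{equation}

\paragraph{Scalar Gains:}
It remains to translate the notation. Since $\dot q(0)=T^{-1}(z(0)-q(0))$, we have $\psi_2=\phi_{12}T^{-1}$ and $\psi_1=\phi_{11}-\psi_2$. If $M_i=m_iI$, then $J^{-1}=2m_1^2m_3I$ and $K=\Delta J$, so \eqref{eq:new} becomes
\[
\Sigma(t)\le\frac{\sigma_w^2m_1^2m_3}{\Delta}\bigl(I-\psi_1\psi_1^\top-\Delta\psi_2\psi_2^\top\bigr),
\]
where
\[
\psi_1\psi_1^\top+\Delta\psi_2\psi_2^\top
=\phi_{11}\phi_{11}^\top
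-\frac{\phi_{11}\phi_{12}^\top+\phi_{12}\phi_{11}^\top}{2m_1m_3}
+\frac{m_2}{m_3}\,\phi_{12}\phi_{12}^\top .
\]
This is exactly \eqref{eq:old}, transient term included. The theorem is proved. \hfill$\square$

\section{The Best Constant for Scalar Gains}\label{sec:best}

The proof above does not use this section. Dropping the transient term in \eqref{eq:old} leaves the constant $m_1^2m_3/\Delta$, which exceeds $1/(4m_2)$. The gradient form lets us remove the excess.

\paragraph{Proposition:}
\emph{Under the assumptions of {\upshape(b)}, with scalar gains satisfying \eqref{eq:gains},}
\[
\Sigma(t)\le\frac{\sigma_w^2}{4m_2}\,I .
\]
\emph{For each such choice of gains, no smaller constant is valid for all regressors and all $t\ge0$.}

\paragraph{Upper Bound:}
Here $J,K,T$ may be treated as positive numbers, and $L$ is symmetric. Fix $t$ and a unit vector $u$. By the formula for $\partial\Psi/\partial\tau$, the function
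\[
s\mapsto M\Psi^\top(t,t-s)\begin{bmatrix}u\\0\end{bmatrix},\qquad 0\le s\le t,
\]
solves \eqref{eq:leaky} with $w=0$ and with the reversed regressor $x(t-s)$. In this paragraph $(q,z)$ denotes that solution, $x$ the reversed regressor, and a dot the derivative in $s$. Then $q(0)=u/K$ and $z(0)=0$, and \eqref{eq:cov} gives
\[
u^\top\Sigma(t)u=\sigma_w^2\int_0^t(x^\top z)^2\,ds .
\]

By \eqref{eq:pair}, $Jz^\top\dot z=-Kz^\top\dot q-(x^\top z)^2$. Hence $\frac{d}{ds}|z|\le\frac KJ|\dot q|$ almost everywhere; at an interior zero of $z$, the derivative of $|z|$ vanishes if it exists. Also $\frac{d}{ds}|q|\ge-|\dot q|$. The absolutely continuous function $g=\max(|q|-|z|,0)$ satisfies $g\le|z-q|=T|\dot q|$, so
\[
\frac{d}{ds}\frac{g^2}{2}\ge-\frac{J+K}{J}\,g\,|\dot q|\ge-\frac{J+K}{J}\,T|\dot q|^2 .
\]
From \S\ref{sec:form}, $V=\frac12(K|q|^2+J|z|^2)$ has derivative $-KT|\dot q|^2-(x^\top z)^2$. Consequently
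\[
S=V-\frac{JK}{2(J+K)}\,g^2
\]
satisfies $\dot S\le-(x^\top z)^2$. Moreover $S\ge0$, because $g\le|q|$. Thus
\[
\int_0^t(x^\top z)^2\,ds\le S(0)=\frac1{2K}-\frac{J}{2K(J+K)}=\frac1{2(J+K)}=\frac1{4m_2}.
\]

\paragraph{Sharpness:}
Return to the noisy tuner and take the constant regressor $x=\sqrt r\,u$, with $r>0$. The component $v=u^\top q$ obeys the stable equation
\[
\ddot v+a\dot v+m_1r\,v=m_1\sqrt r\,w,\qquad a=2m_1(m_2+m_1m_3r).
\]
Its mean tends to zero, and its limiting second moments satisfy the stationary equations $E\{v\dot v\}=0$, $E\{\dot v^2\}=m_1rE\{v^2\}$ and $2aE\{\dot v^2\}=\sigma_w^2m_1^2r$. Hence
\begin{equation}\label{eq:const}
\lim_{t\to\infty}u^\top\Sigma(t)u=\frac{\sigma_w^2}{4(m_2+m_1m_3r)},
\end{equation}
which approaches $\sigma_w^2/(4m_2)$ as $r\to0$. \hfill$\square$

\paragraph{Averaged Regressors:}
Pait and Atkinson also replace $xx^\top$ by an average value $rI$ and arrive at the steady-state estimate $\sigma_w^2/(4m_1m_3r)$. They offer it as an approximation, and it cannot be added to the theorem as a bound. To see this, take $n=1$, $m_1m_3r>m_2$ and $0<\varepsilon<r$. Let $x$ have period $\ell+1$, with $x=\sqrt\varepsilon$ for a time $\ell$ and with the remaining value chosen so that $x^2$ has average $r$. At the end of each long stretch, the variance is at least the contribution of that stretch to \eqref{eq:cov}. By \eqref{eq:const}, for small $\varepsilon$ and then large $\ell$ this contribution is close to $\sigma_w^2/(4m_2)$, which exceeds the estimate.

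\section{Concluding Remarks}\label{sec:remarks}

The closest earlier argument is that of \cite{pa}, the only proof of (b) known to us. The modified error $x^\top z$ comes from there, as does the treatment of the gradient tuner that we have imitated. Our $V$ is their Lyapunov function written as a sum of two squares. Their proof of (a) was already short, and the saving there is that $V$ need not be guessed and no cross terms have to be cancelled.

The main saving is in (b). In \cite{pa} it rests on a separate identity involving two auxiliary block matrices, one of which must be checked for semidefiniteness. The regressor enters that identity through a symmetrized product with the gains, which scalar gains reduce to a square. In \eqref{eq:key} the only matrix needed is the gain $M$, the sign condition is the one already used for stability, and the regressor appears as a square for all admissible gains. When the gains are scalar, $M$ expressed in the coordinates $(q,\dot q)$ is $2/\Delta$ times the block matrix in \eqref{eq:old}, which explains where that matrix comes from.

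The ingredients of \eqref{eq:leaky} have precedents. Leakage in tuners is the $\sigma$-modification of Ioannou and Kokotovi\'c \cite{ik}. Yucelen and Haddad \cite{yh} let an estimate leak towards its own low-pass filtered copy in model reference adaptive control, which is the structure of \eqref{eq:pair}. In optimization, gradients evaluated at an extrapolated point such as $z$ occur in the work of Muehlebach and Jordan \cite{mj}. Attouch, Fadili and Kungurtsev \cite[\S2.2]{afk} use that point as the second state variable, for scalar coefficients and a fixed objective. Lyapunov functions made of two squares are also used for the high-order tuners descending from Morse \cite{morse}; see Gaudio et al.\ \cite{ggab}. Those are different algorithms, with a filter normalized by the regressor.

Finally, the physical idea behind \eqref{eq:key} is the classical balance between thermal noise and dissipation \cite{nyquist}. For $n=1$, the pair \eqref{eq:pair} describes capacitors $K$ and $J$ joined by a noiseless conductance $C$, with a noisy conductance $x^2$ across $J$. The noiseless element can only lower the covariance from its equilibrium value $\sigma_w^2M/2$. The term subtracted from $V$ in \S\ref{sec:best} is modelled on the familiar energy loss when two capacitors share their charge. What this note adds is the identification \eqref{eq:leaky} for all gains satisfying \eqref{eq:gains}, with the proof and the two bounds that follow from it.

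\end{document}
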